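# Undetectable Quantum Key Distribution over Every Pure-Loss Channel, and a Limit Set by Excess Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert quantum key distribution (QKD) in the model of Tahmasbi and Bloch, in which the signal crosses a trusted noisy channel, the probe, before it reaches the adversary. For phase-insensitive Gaussian probes and channels, we give an explicit sufficient condition for covert key expansion. It holds for every pure-loss channel of positive transmissivity and every nonzero probe noise, and it tolerates some excess noise. Under this condition, $n$ modes expand a seed of $O(\log^2 n)$ bits by $\Omega(\sqrt n)$ bits, secretly and covertly against all coherent attacks. The protocol uses coherent states, heterodyne detection and two-way discussion. We also prove a converse for transmitters that emit either vacuum or coherent pulses with energies in a fixed interval bounded away from zero and infinity. If the channel has any noise above the quantum limit and the probe is quiet enough, such a transmitter gains only a bounded number of bits, whatever the receiver, the seed and the discussion. For these transmitters, a channel therefore supports covert QKD behind every probe if and only if it is quantum limited.

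## I. Introduction

QKD lets two parties, Alice and Bob, grow a secret key over a channel operated by an adversary, Eve [1]. Covert QKD also asks that Eve be unable to tell whether the protocol is running. By the square root law [2, 3], only $O(\sqrt n)$ pulses can then be hidden among $n$ noisy modes. Arrazola and Scarani [4] placed the pulses at secretly agreed positions and found that the agreement costs more key than the pulses produce.

Tahmasbi and Bloch showed that key expansion is nevertheless possible. For a known channel [5], their forward reconciliation works when Bob distinguishes a pulse from the background better than Eve does. Their reverse reconciliation requires the backgrounds of Bob and Eve to be independent. A beam splitter that takes half or more of a thermal background meets neither requirement.

In [6], they let Eve control the channel. They proved that some trusted noise, which they call the probe, is then indispensable. They also obtained key expansion against collective attacks, over nearly noiseless bosonic channels. Later work on covert secrecy and entanglement generation [7, 8] treats a fixed, known channel, and relies on an advantage for Bob or on a pre-shared key that is not deducted from the output. To our knowledge, these works leave open whether covert QKD behind a given probe survives large loss.

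Ordinary QKD overcomes loss by reverse reconciliation [9] or post-selection [10], and neither is free here. A public message that is correlated with Eve's light betrays the protocol, so it must be encrypted. Its correlation with Eve is then paid for in key, even when the message only discards data.

We show that loss alone never prevents covert QKD (Theorem 1). Our protocol searches for rare coincidences between a pattern of pulses sent by Alice and a pattern of outcomes seen by Bob. The parties take turns discarding half of their remaining non-candidates, so that no message says much about Eve's light. Over a thermal-loss channel and behind a noisy enough probe, it works up to half the maximal distance of ordinary QKD [11]. We then show that excess noise is a real obstacle (Theorem 2): for a fixed range of coherent pulses, a nonzero but weak probe permits no key expansion beyond a constant.

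Several ingredients come from earlier work. The pulse-position modulation (PPM) layer is from [6]. The search is a form of advantage distillation [12], modeled on the protocols of Ma and Ishwar [13] and Braverman *et al.* [14] for the AND of two bits. The security proof follows Horodecki *et al.* [15] in estimating a privacy test from local data. The converse uses an auxiliary receiver, as in Gohari and Anantharam [16], and a change of measure, as in Tyagi and Watanabe [17].

## II. Notation

Hilbert spaces are separable and $\log$ has base two. We write $\rho^{\rm unif}$ for the uniform state of a classical register and $\mathcal{CN}(0,v)$ for the circular complex Gaussian law of variance $v$. The thermal state with mean photon number $N$, displaced by $x$, is $\theta_x$. For a vector $x$, $\theta_x$ is the corresponding product state, and $\theta\triangleq\theta_0$ on any number of modes.

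For a state $\sigma$, define the Hilbertian norm
$$\|\omega\|_\sigma\triangleq\|\sigma^{-1/4}\omega\,\sigma^{-1/4}\|_2 .$$
It is infinite unless $\omega=\sigma^{1/4}H\sigma^{1/4}$ with $H$ Hilbert–Schmidt. For a state $\rho$, $\log\|\rho\|_\sigma^2$ is the sandwiched Rényi divergence of order two. We use the following standard facts [18–20].

1. The norm is multiplicative under tensor products. It is monotone on positive operators: $0\le\omega\le\omega'$ implies $\|\omega\|_\sigma\le\|\omega'\|_\sigma$. Every channel $\Lambda$ satisfies $\|\Lambda(\rho)\|_{\Lambda(\sigma)}\le\|\rho\|_\sigma$.
2. The inner product of $\sigma$ and $\omega$ is $\operatorname{tr}\omega$, so $\|\rho-\sigma\|_\sigma^2=\|\rho\|_\sigma^2-1$. Moreover, $\|\omega\|_1\le\|\omega\|_\sigma$ and $\mathbb D(\rho\|\sigma)\le\log\|\rho\|_\sigma^2$.
3. (Leftover hash lemma.) Let $\sum_z|z\rangle\langle z|\otimes\omega_z$ be a subnormalized state with $\sum_z\|\omega_z\|^2_\sigma\le2^{-H}$. This holds in particular if $\omega_z\le2^{-H}\sigma$ for all $z$. After a two-universal hash of $z$ to $j$ bits, the average trace-norm distance from $\rho^{\rm unif}\otimes\sum_z\omega_z$ is at most $2^{(j-H)/2}$.

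For $N>0$, every $\|\theta_x\|_\theta$ is finite (Appendix B).

## III. Covert QKD Setup

We use the model of [6] with phase-insensitive Gaussian channels.

The *probe* has positive gain and noise $N>0$. It maps a coherent state to $\theta_x$, and we label the input by this output amplitude $x$. When Alice is idle she sends vacuum and the probe outputs $\theta$. Eve has no access to the environment of the probe.

The *honest channel* follows the probe. It has gain $\eta>0$ and noise $\nu\ge\max(0,\eta-1)$, meaning that it maps a coherent state $|w\rangle$ to a thermal state with $\nu$ photons displaced by $\sqrt\eta\,w$. It is *quantum limited* if $\nu=\max(0,\eta-1)$, that is, if it is a pure-loss channel or an ideal amplifier.

An *alphabet* is a set
$$\mathcal X=\{0\}\cup\{x\in\mathbb C: s_0\le|x|^2\le s_1\},\qquad 0<s_0<s_1<\infty .$$
Every finite constellation lies in some alphabet.

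In a protocol over $\mathcal X$, Alice and Bob share a phase reference and a uniform secret seed $R$ of $|R|$ bits. Alice chooses $x^n\in\mathcal X^n$ using $R$ and private randomness. Eve replaces the honest channel by an arbitrary isometry from the probe output $Q^n$ to Bob's modes $B^n$ and her own system $E$. Bob may perform any local quantum operation. The parties then talk over an authenticated public channel, which carries uniform bits when they are idle. The transcript is $C$, and the outputs are $S_A,S_B\in\{0,1\}^K\cup\{\perp\}$, where $\perp$ means abort.

Let $\rho$ be the final state and $\rho^{\rm acc}$ its part with $S_A\ne\perp$. Let $\rho_E^0$ be Eve's state when Alice is idle. An *$(\epsilon,\delta)$-protocol* has the following four properties.

1. Reliability: $\mathbb P(S_A\ne S_B)\le\epsilon$ for every attack.
2. Secrecy: $\|\rho^{\rm acc}_{S_ACE}-\rho^{\rm unif}_{S_A}\otimes\rho^{\rm acc}_{CE}\|_1\le\epsilon$ for every attack.
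3. Covertness: $\|\rho_{CE}-\rho_C^{\rm unif}\otimes\rho^0_E\|_1\le\delta$ for every attack, aborted runs included.
4. Robustness: $\mathbb P(S_A=\perp)\le\epsilon$ over the honest channel.

Its *gain* is $K-|R|$.

## IV. Role of the Probe

Define
$$\alpha\triangleq\sqrt{N(1+\nu-\eta)},\qquad \beta\triangleq\sqrt{(N+1)\nu}.$$

**Theorem 1.** *Let $\mathcal X$ be an alphabet, and suppose that*
$$\eta N(N+1)>\alpha\beta\left(1+(\alpha+\beta)^2\right).\tag{1}$$
*Then there is $c>0$ such that, for every $\delta\in(0,1)$ and all large $n$, some $(1/n,\delta)$-protocol over $\mathcal X$ has a seed of $O(\log^2n)$ bits and gain at least $c\,\delta\sqrt n$. Bob's only quantum operation is heterodyne detection of each mode.*

The proof occupies Sections V and VI.

**Theorem 2.** *Let $\mathcal X$ be an alphabet, and suppose that the honest channel is not quantum limited. Then there are $N_0>0$ and $K_0<\infty$, depending only on $\eta$, $\nu$ and $\mathcal X$, such that for $N\le N_0$ and every $n$, every $(\frac1{16},\frac1{16})$-protocol over $\mathcal X$ has gain at most $K_0$.*

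*Proof.* See Appendix A. ∎

**Corollary 1.** *Fix an alphabet and an honest channel. Covert key expansion by $\Omega(\sqrt n)$ bits is possible for every probe noise $N>0$ if and only if the channel is quantum limited.*

*Proof.* A quantum-limited channel has $\alpha\beta=0$, so (1) holds. Theorem 2 covers all other channels. ∎

**Remark 1.** The converse of [6] concerns the absence of a probe and allows arbitrary input states. Theorem 2 restricts the input states but applies to probes with nonzero noise. It holds for channels arbitrarily close to the identity, and $K_0$ does not depend on the lengths of $R$ and $C$.

## V. Protocol Description

Alice and Bob encrypt their whole discussion with a one-time pad. The plaintext is then known to both and only partly known to Eve, so they can hash it into a new key. The aim is to make this key longer than the pad.

### A. Schemes and their yield

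A *scheme* acts on a fixed number $k$ of modes. Alice draws a variable $X$ and sends amplitudes from a finite subset of $\mathcal X^k$, with a law depending on $X$. Bob heterodynes and maps his outcome, possibly at random, to a variable $Y$. They exchange a fixed number of messages $U=(U_1,U_2,\dots)$. Each message depends on the sender's variable, the earlier messages and fresh private randomness. The variables $X$, $Y$ and $U$ take finitely many values.

Let $\bar\theta$ be the average probe output, and let $E$ be the environment of the honest channel. The *yield* of the scheme is
$$G\triangleq\mathbb I(X;Y)-\mathbb I(X;Y|U)-\mathbb I(U;E)-\log\|\bar\theta\|_\theta^2.\tag{2}$$
The first two terms measure how much the messages can be compressed. The third is Eve's information about them. The last pays for hiding the position of the $k$ modes.

### B. The search for coincidences

A *pair* $(\tau,f)$ on $k$ modes consists of a finite mixture $\tau$ of states $\theta_x$ with $x\in\mathcal X^k$, and a measurable function $f:\mathbb C^k\to[0,1]$. On heterodyne outcome $y$, Bob records a *hit* with probability $f(y)$.

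Over the honest channel, let $q>0$ be the probability of a hit when the probe outputs $\theta$, and let $rq$ be that probability when it outputs $\tau$. We name four states of Eve.

| Probe output | Not conditioned on Bob | Conditioned on a hit |
|---|---|---|
| $\theta$ | $\sigma$ | $\sigma_B$ |
| $\tau$ | $\sigma_A$ | $\sigma_{AB}$ |

Let $\kappa_A,\kappa_B,\kappa_{AB}\ge 1$ be the squared $\sigma$-norms of $\sigma_A,\sigma_B,\sigma_{AB}$. These numbers and $r$ are multiplicative under tensor products of pairs, and they do not change when $f$ is multiplied by a constant. By Fact 1, $\kappa_A$ is finite. So is $\kappa_{AB}$, since $rq\,\sigma_{AB}\le\sigma_A$.

A pair, two probabilities $\lambda,p$ and an integer $L$ define the following scheme.

1. With probability $1-\lambda$, Alice is inactive: she sets $X=\varnothing$ and sends vacuum. Otherwise she draws $X\sim\text{Bernoulli}(p)$, and makes the probe output $\tau$ if $X=1$ and $\theta$ if $X=0$.
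2. Bob sets $Y=1$ on a hit and $Y=0$ otherwise.
3. Alice says whether she is active. If she is not, they stop.
4. They repeat the following at most $L$ times. If $X=0$, Alice stops the discussion with probability $1/2$. If she does not stop it and $Y=0$, Bob stops it with probability $1/2$.
5. If nobody has stopped, they announce $X$ and $Y$.

Messages after a stop are dummy symbols. Section VI A shows that under (1) some such scheme has positive yield.

### C. Blocks, rounds and sessions

Fix a scheme with $G>0$. Let $\mathcal U$ be its set of transcripts, and put $\zeta\triangleq G/(36\log|\mathcal U|)$. A *block* consists of $s$ independent transmissions of the scheme.

**Lemma 1.** *For all large $s$, a block admits a discussion of $b$ bits, on a fixed schedule, that produces strings $M_A,M_B$ of $h\le s\log|\mathcal U|$ bits with*
$$h-b-s\log\|\bar\theta\|^2_\theta\ge sG/2 .\tag{3}$$
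*Over the honest channel, $\mathbb P(M_A\ne M_B)\le\zeta$ and $\|\rho_{M_AE}-\rho^{\rm unif}_{M_A}\otimes\rho_E\|_1\le\zeta$, where $E$ does not include the discussion.*

*Proof.* The parties convey the $s$ copies of $U_1$, then those of $U_2$, and so on, by Slepian–Wolf coding [21]. If Alice sends $U_i$, the required rate is $\mathbb H(U_i|U_{<i})-\mathbb I(U_i;Y|U_{<i})$. Since $U_i$ is independent of $Y$ given $X$ and $U_{<i}$,
$$\mathbb I(U_i;Y|U_{<i})=\mathbb I(X;Y|U_{<i})-\mathbb I(X;Y|U_{\le i}).$$
Bob's messages are symmetric. The rates therefore add up to $\mathbb H(U)-\mathbb I(X;Y)+\mathbb I(X;Y|U)$. Privacy amplification of $U^s$ achieves any rate below $\mathbb H(U)-\mathbb I(U;E)$, also for infinite-dimensional $E$ [19, 20]. Approaching each of the two rates within $G/4$ gives (3). ∎

Fix such an $s\ge52/G$. Let $|\Psi_0\rangle_{AQ}$ be a purification of the probe output of a block, such that Alice obtains her data by measuring $A$. Let $W:AB\to MM'$ be an isometry that carries out the measurements and the discussion of the block. Measuring $M$ in its standard basis gives $M_A$, and a measurement of $M'$ gives $M_B$. We take $M'$ infinite dimensional.

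Given vectors $x_1,\dots,x_d\in\mathcal X^{ks}$ and $\gamma\in(0,1)$, a *round* is a block with probability $1-\gamma$. Otherwise it is a *test*: Alice sends a uniformly chosen $x_i$, and Bob assigns a score $t_i(y)$ to his heterodyne outcome $y$.

**Lemma 2.** *There are vectors $x_1,\dots,x_d\in\mathcal X^{ks}$ and a projector $\Pi$ on $MM'$ with*
$$\Pi\,|z\rangle\langle z|_M\,\Pi=2^{-h}\,\Pi\qquad\text{for all }z\in\{0,1\}^h,\tag{4}$$
*such that for every $\gamma\in(0,1)$ some bounded scores $t_1,\dots,t_d$ have the following properties.*

*(i) Over the honest channel, each score has mean zero.*

*(ii) Suppose that $\ell$ independent rounds undergo an arbitrary joint attack, and that $W$ followed by the measurement $\{\Pi,\mathbf 1-\Pi\}$ is applied to each block. The probability that the total score is at least $-\zeta\ell$ while more than $5\zeta\ell$ blocks give $\mathbf 1-\Pi$ is $e^{-\Omega(\ell)}$, uniformly over attacks.*

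*Proof.* See Appendix C. ∎

Let $\kappa$ be the squared $\theta$-norm of the average probe output of a round. Fix $\gamma\le\zeta$ so small that
$$\kappa\le2\|\bar\theta\|_\theta^{2s},\qquad 2\gamma\lceil\log d\rceil\le1 .$$
Nothing chosen so far depends on $n$ or $\delta$.

A PPM *frame* has $m$ slots of $ks$ modes, where $m$ is a large power of two. Alice places one round in a uniformly random slot $V$ and leaves the other slots idle. Bob heterodynes every mode. A *session* consists of $\ell$ independent frames, followed by the steps below. All messages have fixed lengths and, except for the hash functions, are encrypted with fresh bits of a pad.

1. Alice sends the positions $V^\ell$, the types of the rounds, and the indices of up to $2\gamma\ell$ tests.
2. They run the discussion of Lemma 1 on each block. In a test they exchange $b$ dummy bits and set $M_A=M_B=0$.
3. Alice publishes three uniformly random binary matrices $F_0,F_1,F_2$, which serve as two-universal hash functions. She sends $F_0(M_A^\ell)$, of length $\lceil(2+2\zeta h)\ell\rceil$.
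4. Bob accepts if there are at most $2\gamma\ell$ tests, the total score is at least $-\zeta\ell$, and some string differing from $M_B^\ell$ in at most $2\zeta\ell$ rounds has the received hash. He takes such a string as his estimate of $M_A^\ell$, and sends his decision.
5. On acceptance, they output $F_1(V^\ell)$ and $F_2(M_A^\ell)$, of lengths
$$\lfloor\ell(\log m-\log\kappa-1)\rfloor\quad\text{and}\quad\lfloor\ell((1-7\zeta)h-2)\rfloor .$$

The pad has at most $\ell(\log m+b+2\zeta h+6)$ bits. The output has at least $\ell(\log m-s\log\|\bar\theta\|_\theta^2+(1-7\zeta)h-6)$ bits. By (3), the surplus is at least
$$\ell\,(sG/2-9\zeta h-12)\ge\ell\,(sG/4-12)\ge\ell .\tag{5}$$

The full protocol transmits many sessions and then processes them in order. The seed is the pad of the first session, and each output supplies the pad of the next. The final key consists of the surpluses and the last, unused pad. After a rejection, both parties fill the rest of the schedule with fresh uniform bits and output $\perp$.

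## VI. Protocol Analysis

### A. Yield

**Lemma 3.** *If (1) holds, some pair on one mode satisfies*
$$r^2>\kappa_A\kappa_B .\tag{6}$$

*Proof.* See Appendix B. ∎

Condition (6) does not involve the probability of a hit. Bob can therefore compensate for loss by waiting for rarer outcomes.

**Proposition 1.** *If some pair satisfies (6), then some scheme has positive yield.*

*Proof.* We first construct a pair that satisfies both (6) and
$$r>\kappa_{AB}.\tag{7}$$
After taking a tensor power, we may assume that $r-1\ge5\sqrt{\kappa_A\kappa_B}$. For small $z>0$, put $u=z/\sqrt{\kappa_A}$ and $v=z/\sqrt{\kappa_B}$, and define
$$\tau'=(1-u)\theta+u\tau,\qquad f'=(1-v)q+vf .$$
The new pair has $r'=1+uv(r-1)\ge1+5z^2$. Its states are
$$\sigma_A'=\sigma+u(\sigma_A-\sigma),\qquad\sigma_B'=\sigma+v(\sigma_B-\sigma),$$
$$r'\sigma'_{AB}=(1-u)(1-v)\sigma+u(1-v)\sigma_A+(1-u)v\,\sigma_B+uvr\,\sigma_{AB}.$$
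Hence $\kappa'_A,\kappa'_B\le1+z^2$. Also $\|\sigma'_{AB}-\sigma\|_\sigma\le2z+O(z^2)$, so $\kappa_{AB}'\le1+4z^2+O(z^3)$. For small $z$, the new pair satisfies (6) and (7).

From now on, $(\tau,f)$ and its parameters refer to the $t$-th tensor power of this pair. Let $q_0$ be its idle hit probability, and put $\Delta\triangleq q_0/(4r)$. Choose $p$, scale $f$ down, and choose $L$ so that
$$p=\frac{\Delta}{\sqrt{\kappa_A}},\qquad q=\frac{\Delta}{\sqrt{\kappa_B}},\qquad L=\left\lceil\log\frac1{\min(p,q)}\right\rceil .$$
Then $L=O(t)$, and $p$, $q$, $pr$, $qr$ are all at most $1/4$. When Alice is active, a coincidence $X=Y=1$ has probability $w\triangleq pqr$, and
$$\Delta^2=w\,\frac{\sqrt{\kappa_A\kappa_B}}{r}.\tag{8}$$

*The gain.* Every transcript determines $X$ or $Y$, so $\mathbb I(X;Y|U)=0$. When Alice is active, $\mathbb P(Y=1)=q(1-p+pr)\le2q$. The binary relative entropy satisfies $d(y\|y')\ge y\log(y/y')-y\log e$. Therefore
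$$\mathbb I(X;Y)\ge\lambda\,\mathbb I(X;Y|\text{active})\ge\lambda w(\log r-3).\tag{9}$$

*The leakage.* For a nonzero positive operator $\omega$, let $\Phi(\omega)\triangleq(\operatorname{tr}\omega)\,\mathbb D(\omega/\operatorname{tr}\omega\,\|\,\sigma)$. By Fact 2, $(\operatorname{tr}\omega)\sigma$ is the orthogonal projection of $\omega$ onto $\sigma$. Using $\log(1+y)\le 2y$, we get
$$\Phi(\omega)\le\frac{2\|\omega-y\sigma\|_\sigma^2}{\operatorname{tr}\omega}\qquad\text{for every real }y.\tag{10}$$

Eve holds $\sigma$ when Alice is inactive. Hence $\mathbb I(U;E)\le\lambda\sum\Phi(\omega)$, where $\omega$ ranges over Eve's unnormalized states for the transcripts, given that Alice is active. Her unnormalized states for the four values of $(X,Y)$ are
$$\omega_{00}=(1-p)(\sigma-q\sigma_B),\qquad\omega_{01}=(1-p)q\,\sigma_B,$$
$$\omega_{10}=p(\sigma_A-rq\,\sigma_{AB}),\qquad\omega_{11}=w\,\sigma_{AB}.$$
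The operators $\omega_{00}-(1-p)\sigma$, $\omega_{01}$ and $\omega_{10}$ have norm at most $\Delta$. For the last one, this follows from $0\le\omega_{10}\le p\sigma_A$. The traces of $\omega_{00},\omega_{01},\omega_{10}$ are at least $1/2$, $q/2$ and $p/2$, respectively.

A stop by Alice in repetition $i$, a stop by Bob in repetition $i$, and the final announcement $(0,0)$ give the operators
$$2^{1-2i}\omega_{00}+2^{-i}\omega_{01},\qquad 2^{-2i}\omega_{00}+2^{-i}\omega_{10},\qquad 2^{-2L}\omega_{00}.$$
Each of these $2L+1$ operators has the form $a\omega_{00}+a'\omega'$, with $\omega'\in\{\omega_{01},\omega_{10}\}$ and $a'^2\le a\le1$. By (10) with $y=a(1-p)$, each contributes at most
$$\frac{2(a+a')^2\Delta^2}{a/2}\le16\Delta^2 .$$
The announcements $(0,1)$ and $(1,0)$ give $2^{-L}\omega_{01}$ and $2^{-L}\omega_{10}$. By (10) with $y=0$ and the choice of $L$, each contributes at most $4\Delta^2$. The coincidence contributes at most $w\log\kappa_{AB}$. Altogether,
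$$\mathbb I(U;E)\le\lambda\left(w\log\kappa_{AB}+32(L+1)\Delta^2\right).\tag{11}$$

*The balance.* Since $\bar\theta=\theta+\lambda p(\tau-\theta)$, we have $\log\|\bar\theta\|_\theta^2\le2\lambda^2\|\tau\|_\theta^2$. Combining this with (8), (9) and (11),
$$G\ge\lambda w\left[\log\frac r{\kappa_{AB}}-3-32(L+1)\frac{\sqrt{\kappa_A\kappa_B}}r\right]-2\lambda^2\|\tau\|^2_\theta .$$
By (7), the first term in brackets grows linearly in $t$. By (6) and $L=O(t)$, the last term in brackets tends to zero. We fix $t$ so that the bracket is positive, and then take $\lambda$ small. ∎

### B. Security

The *environment* of a session consists of Eve's system and all data of the other sessions. Alice's inputs in different sessions are independent. The environment is therefore obtained by applying a channel to the probe output of the session.

**Proposition 2.** *Suppose that the pad of a session is uniform and independent of everything else. Consider the joint state of the two outputs, the decision, the public messages and the environment. For every attack, it is within $e^{-\Omega(\ell)}$ in trace norm of the state in which, on acceptance, both outputs are replaced by one fresh uniform string. Over the honest channel, Bob rejects with probability $e^{-\Omega(\ell)}$. The constants do not depend on $m$ or on the attack.*

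*Proof.* Robustness follows from Lemma 1, Lemma 2(i) and Hoeffding's inequality. Bob examines at most $2^{\ell+2\zeta h\ell}$ strings, so a wrong one has the received hash with probability at most $2^{-\ell}$. The ciphertexts are uniform and independent of all other variables in the statement, so we may ignore them. It remains to prove that Alice's two hashes are secret.

*Secrecy of $F_2(M_A^\ell)$.* Give Eve the positions, the types of the rounds, the test data and a purification of the remaining state. Consider values of these classical data that pass Bob's first two checks. There are then at least $(1-2\zeta)\ell$ blocks.

Apply $W$ to each block, and let $P$ project onto the event that at most $5\zeta\ell$ blocks give $\mathbf 1-\Pi$. By Lemma 2(ii) and the gentle measurement lemma, inserting $P$ changes the subnormalized state, summed over the classical data, by $e^{-\Omega(\ell)}$.

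The projector $P$ is a sum of at most $2^\ell$ product projectors, each with at least $(1-7\zeta)\ell$ factors $\Pi$. Let $P_z$ project onto the value $z$ of the registers $M$. By (4),
$$\|PP_zP\|=\|P_zPP_z\|\le2^{\ell-(1-7\zeta)h\ell}.$$
In the projected state, Eve's operator for $M_A^\ell=z$ is thus at most $2^{\ell-(1-7\zeta)h\ell}$ times her marginal. For each $F_0$, Bob's third check can only decrease these operators. By Fact 3, the accepted state is within $e^{-\Omega(\ell)}$ of one in which $F_2(M_A^\ell)$ is uniform and independent of $V^\ell$, the hash functions and the environment.

*Secrecy of $F_1(V^\ell)$.* Given $V^\ell=v$, the probe output has squared $\theta$-norm $\kappa^\ell$. Fix $F_0$, and let $\omega_v$ be the operator of the environment on the event that $V^\ell=v$ and Bob accepts. Let $\sigma_0$ be the state of the environment when the session is idle. Fact 1 gives
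$$\sum_v\|\omega_v\|^2_{\sigma_0}\le(\kappa/m)^\ell .$$
By Fact 3, $F_1(V^\ell)$ is within $2^{-\ell/2}$ of uniform and independent. The triangle inequality completes the proof. ∎

### C. Covertness

*Proof of Theorem 1.* Lemma 3 and Proposition 1 provide a scheme with $G>0$. Let $m$ be the least power of two that is at least $\sqrt{8\kappa n}/\delta$. Let $\ell$ be a sufficiently large constant multiple of $\lceil\log n\rceil$. Run $\lfloor n/(\ell mks)\rfloor$ sessions and leave any remaining modes idle.

For large $n$, the number $T$ of frames satisfies $c\,\delta\sqrt n\le T\le n/m$, with $c>0$ independent of $\delta$. By (5), the gain is at least $T$. The seed has $O(\ell\log m)=O(\log^2n)$ bits.

The probe output of a frame is $\theta$ plus the average of $m$ mutually orthogonal operators, each of squared norm $\kappa-1$. Its squared norm is therefore $1+(\kappa-1)/m$. For every attack,
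$$\|\rho_E-\rho_E^0\|_1^2\le\|\rho_{Q^n}-\theta\|_\theta^2\le e^{T\kappa/m}-1\le e^{\delta^2/8}-1\le\delta^2/4 .\tag{12}$$

Now replace the accepted outputs of the sessions by fresh uniform strings, one session at a time and in order. At each replacement the current pad is already perfect, so Proposition 2 applies. The total change in trace norm is at most $ne^{-\Omega(\ell)}\le1/(4n)$.

After the last replacement, the two keys agree and, on acceptance, are uniform and independent of $CE$. Every public bit is then either fresh or encrypted with a fresh bit, whether or not a session rejects. Hence $C$ is uniform and independent of $E$. Together with (12), this proves reliability, secrecy and covertness for large $n$. Robustness follows from Proposition 2 and a union bound. ∎

### D. Example

Let the honest channel be a beam splitter of transmissivity $\eta<1$ whose second port carries $\bar n>0$ thermal photons, so that $\nu=(1-\eta)\bar n$. Put $y=\sqrt{\bar n/(\bar n+1)}$. Dividing (1) by $N^2$ and letting $N\to\infty$ gives
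$$\frac{\eta}{(1-\eta)^2}>\frac{y}{(1-y)^2}.$$
Thus covert QKD is possible behind every sufficiently noisy probe whenever
$$\eta^2>\frac{\bar n}{\bar n+1}.$$
Ordinary QKD with unrestricted quantum operations is possible exactly when $\eta>\bar n/(\bar n+1)$ [11]. Covertness therefore costs at most half of the tolerable loss in decibels. Over the same channel and with the same alphabet, Theorem 2 excludes covert QKD behind a sufficiently quiet probe.

Three questions remain open. We have not located the exact boundary between the regions of Theorems 1 and 2. We do not know whether Theorem 2 extends to arbitrarily weak or to nonclassical pulses. Finally, Theorem 1 is a feasibility result: its constant $c$ is not explicit and may be very small.

## Appendix A: Proof of Theorem 2

Symbols introduced in this appendix are local to it. Constants depend only on $\eta$, $\nu$ and $\mathcal X$, and are uniform over small $N$. We write $\mathcal G\triangleq\mathcal{CN}(0,1)$.

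### 1. Eve's measurement and an auxiliary receiver

By assumption, $\nu>0$ and $T\triangleq\eta/(1+\nu)<1$. Eve implements the honest channel as a beam splitter of transmissivity $T$, followed by an ideal amplifier of gain $1+\nu$. She keeps the reflected mode and heterodynes the idler of the amplifier.

The probe output is a coherent state $|x+\omega\rangle$ with $\omega\sim\mathcal{CN}(0,N)$. The reflected mode is then coherent with amplitude $\sqrt{1-T}(x+\omega)$. Let $h$ be the complex conjugate of Eve's outcome. Bob's mode is left in a coherent state $|v\rangle$, and
$$h=\sqrt{\nu T}\,(x+\omega)+\sqrt{1+\nu}\,\xi,\qquad v=\sqrt\eta\,(x+\omega)+\sqrt\nu\,\xi,$$
with an independent $\xi\sim\mathcal G$. A subscript $0$ on these and similar variables denotes their value at $x=0$.

Eve draws another $\xi'\sim\mathcal G$ and sets $g\triangleq(h+\xi')/\sqrt{\operatorname{Var}h_0+1}$, so that $g_0\sim\mathcal G$. She displaces the reflected mode to the amplitude $\sqrt{1-T}\,(x+\omega-k_1h-k_2\xi')$, where
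$$k_1=\frac{\operatorname{Cov}(\omega,v_0)}{\operatorname{Cov}(h_0,v_0)},\qquad k_2=\operatorname{Cov}(\omega-k_1h_0,\,h_0).$$
Both coefficients are $O(N)$. The noise $\omega-k_1h_0-k_2\xi'$ has variance $O(N)$. It is uncorrelated with $v_0$ and $g_0$, and hence independent of them.

Eve measures the displaced mode with an on–off photodetector and obtains $e\in\{0,1\}$. Given $x$, the bit $e$ is independent of $(v,g)$. Write $c(x)\triangleq\mathbb P(e=1|x)$, and let $c$ also denote this channel. Since nonzero amplitudes satisfy $|x|^2\ge s_0$, for small $N$ we have
$$c(0)=O(N),\qquad c(x)-c(0)\ge c_1>0\quad\text{for }x\in\mathcal X\setminus\{0\}.$$
Eve keeps $Z\triangleq(g,e)$. Its idle law is $P_0\triangleq\mathcal G\otimes\text{Bernoulli}(c(0))$.

For the analysis, take a further independent $\xi''\sim\mathcal G$ and define
$$J_0\triangleq\frac{g_0+\sqrt{24}\,\xi''}5,\qquad k_3\triangleq\operatorname{Cov}(v_0,J_0),\qquad J\triangleq J_0+\frac{\sqrt\eta}{k_3}\,x .$$
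The number $k_3$ is bounded away from zero because $\nu>0$. The variable $J$ has two properties.

First, $v=k_3J+(v_0-k_3J_0)$, and the last term is independent of $J$ and of Alice's data. Given $J^n$ and $R$, the systems of Alice and Bob are therefore independent. Public discussion preserves independence given the transcript, so
$$S_A\text{ and }S_B\text{ are independent given }(J^n,R,C).\tag{A1}$$

Second, $J$ is the output of a fixed channel with input $(x,g)$:
$$J=\frac{g+\sqrt{24}\,\xi''}5+s(x),\qquad s(0)=0,\quad|s(x)|\le s_{\max}.\tag{A2}$$

### 2. Eve's observation dominates the auxiliary receiver

**Lemma 4.** *There are $N_0>0$ and $C_1<\infty$ such that the following holds for $N\le N_0$. Let $\mu$ be any law of $(x^n,g^n,e^n)$ with $x^n\in\mathcal X^n$, and generate $J^n$ by independent uses of (A2). Then*
$$\mathbb D(\mu_{J^n}\|\mathcal G^{\otimes n})\le\mathbb D(\mu_{Z^n}\|P_0^{\otimes n})+C_1\,\mathbb D(\mu_{e^n|x^ng^n}\|c^{\otimes n}).\tag{A3}$$
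*Conditional relative entropies are averaged over the conditioning variables.*

*Proof.* We work in nats and begin with $n=1$. Let $p(g)\triangleq\mu(x\neq0|g)$. We claim that
$$\mathbb D(\mu_J\|\mathcal G)\le\mathbb D(\mu_g\|\mathcal G)+C_0\,\mathbb E\,p(g)^2 .\tag{A4}$$

With $\varrho^2=1/5$ and independent $\xi_1,\xi_2\sim\mathcal G$, split (A2) into two steps:
$$g'=\varrho g+\sqrt{1-\varrho^2}\,\xi_1,\qquad J=\varrho g'+\sqrt{1-\varrho^2}\,\xi_2+s(x).$$
Entropy decay along the Ornstein–Uhlenbeck semigroup [22] gives $\mathbb D(\mu_{g'}\|\mathcal G)\le\varrho^2\,\mathbb D(\mu_g\|\mathcal G)$. By Jensen's inequality, $p'(g')\triangleq\mu(x\ne0|g')$ satisfies $\mathbb E\,p'^2\le\mathbb E\,p^2$.

Let $\phi$ be the density of $\mu_{g'}$ with respect to $\mathcal G$, and let $w\triangleq\min(2\phi,1)$. Define a law $\tilde\mu$ of $(x,g')$ as follows. Draw $g'\sim\mathcal G$. With probability $w(g')$ draw $x$ from $\mu(\cdot|g')$, and otherwise set $x=0$. Then
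$$\mathbb D(\mu_{xg'}\|\tilde\mu)\le\mathbb D(\mu_{g'}\|\mathcal G)+\int_{\phi<1/2}\phi\ln\frac1{2\phi}\,d\mathcal G\le\frac52\,\mathbb D(\mu_{g'}\|\mathcal G).$$
For the last step, note that on $\{\phi<1/2\}$ the integrand is below $0.19$. The nonnegative function $\phi\ln\phi-\phi+1$, whose integral is $\mathbb D(\mu_{g'}\|\mathcal G)$, exceeds $0.15$ there.

Apply the Donsker–Varadhan inequality to $\ln(d\tilde\mu_J/d\mathcal G)$, and then data processing. This gives
$$\mathbb D(\mu_J\|\mathcal G)\le2\,\mathbb D(\mu_J\|\tilde\mu_J)+\chi^2(\tilde\mu_J\|\mathcal G)\le\mathbb D(\mu_g\|\mathcal G)+\chi^2(\tilde\mu_J\|\mathcal G).$$
Given $(x,g')$, the density of $J$ with respect to $\mathcal G$ has squared $L^2(\mathcal G)$-norm at most
$$B(g')^2\triangleq\sup_{|s|\le s_{\max}}\frac1{1-\varrho^4}\exp\frac{2|\varrho g'+s|^2}{1+\varrho^2}.$$
This function is $\mathcal G$-integrable. Without the shift $s(x)$, the law $\tilde\mu_J$ would equal $\mathcal G$, and given $g'$ a shift occurs with probability at most $wp'$. The Minkowski and Cauchy–Schwarz inequalities, with $w^2\le2\phi$, yield
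$$\chi^2(\tilde\mu_J\|\mathcal G)\le\Big(\int2B\,wp'\,d\mathcal G\Big)^2\le8\Big(\int B^2d\mathcal G\Big)\mathbb E\,p'^2 .$$
This proves (A4).

Next let $\bar c(g)\triangleq\mu(e=1|g)$. We have
$$c_1p(g)\le\mathbb E[c(x)|g]-c(0)\le|\bar c(g)-c(0)|+\mathbb E\big[\,|\mu(e=1|x,g)-c(x)|\;\big|\,g\big].$$
By Pinsker's inequality,
$$c_1^2\,\mathbb E\,p^2\le2\,\mathbb E(\bar c-c(0))^2+\mathbb D(\mu_{e|xg}\|c).$$
For $c(0)<1/2$ and all $y\in[0,1]$, the binary relative entropy satisfies [23]
$$d(y\|c(0))\ge(y-c(0))^2\ln\frac{1-c(0)}{c(0)} .$$
Choose $N_0$ so that this logarithm is at least $2C_0/c_1^2$ for $N\le N_0$. Since $\mathbb D(\mu_Z\|P_0)=\mathbb D(\mu_g\|\mathcal G)+\mathbb E\,d(\bar c\|c(0))$, inequality (A4) gives (A3) for $n=1$, with $C_1=C_0/c_1^2$.

For general $n$, let $D_i$ be the relative entropy of $(J_{\le i},Z_{>i})$ with respect to the product of the idle laws. Apply the case $n=1$ to coordinate $i$, conditionally on $(J_{<i},Z_{>i})$. The chain rule gives
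$$D_i\le D_{i-1}+C_1\,\mathbb D(\mu_{e_i|x_ig_iJ_{<i}Z_{>i}}\|c)\le D_{i-1}+C_1\,\mathbb D(\mu_{e_i|x^ng^ne_{>i}}\|c).$$
The second step uses convexity and the fact that $J_{<i}$ is generated from $(x^n,g^n)$ with fresh noise. Summing over $i$ proves (A3). ∎

### 3. The bound on the key

Let $P$ be the joint law of all variables under the attack above, and let $\epsilon=\delta=1/16$. Put $P^*\triangleq\rho_{S_A}^{\rm unif}\otimes\rho_C^{\rm unif}\otimes P_0^{\otimes n}$. By secrecy, robustness and covertness, the accepted part of the law of $(S_A,C,Z^n)$ is within $2\epsilon+\delta$ of $P^*$ in $L^1$. The set where its density with respect to $P^*$ exceeds $2$ therefore has probability at most $4\epsilon+2\delta$.

Let $\mu$ be $P$ conditioned on avoiding this set and on $S_A=S_B\ne\perp$. The conditioning event has probability at least $1-6\epsilon-2\delta=1/2$. Write $S$ for the common key. In bits,
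$$\mathbb D(\mu\|P)\le1,\qquad\mathbb D(\mu_{SCZ^n}\|P^*)\le2 .\tag{A5}$$
The event does not involve $\xi''$, so (A2) remains valid under $\mu$. All information quantities below refer to $\mu$.

By (A1) and (A5),
$$\mathbb H(S|J^nRC)=\mathbb I(S_A;S_B|J^nRC)\le\mathbb D(\mu\|P)\le1 .$$
Apply Lemma 4 conditionally on $(R,C,S)$. Under $P$, the law of $e^n$ given $(x^n,g^n,R,C,S_A)$ is $c^{\otimes n}$, so the last term of (A3) averages to at most $C_1\mathbb D(\mu\|P)\le C_1$. Hence
$$\begin{aligned}\mathbb H(S|RC)-1&\le\mathbb I(S;J^n|RC)\le\mathbb D(\mu_{J^n|RCS}\|\mathcal G^{\otimes n})\\&\le\mathbb D(\mu_{Z^n|RCS}\|P_0^{\otimes n})+C_1\\&=\mathbb I(R;Z^n|CS)+\mathbb D(\mu_{Z^n|CS}\|P_0^{\otimes n})+C_1 .\end{aligned}$$
The second bound in (A5) and the chain rule give
$$K-\mathbb H(S|C)+\mathbb D(\mu_{Z^n|CS}\|P_0^{\otimes n})\le2 .$$
Adding the two inequalities, we obtain
$$K\le\mathbb I(R;S|C)+\mathbb I(R;Z^n|CS)+C_1+3\le|R|+C_1+3 .\qquad∎$$

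## Appendix B: Proof of Lemma 3

For a mode $a$, write $X_a\triangleq a+a^\dagger$. Consider first a two-mode squeezed vacuum on modes $a',a$, with $N'$ photons in each, and let $n'\triangleq\sqrt{N'(N'+1)}$. Weighting $a'$ by $e^{vX_{a'}}$ and normalizing leaves $a$ in its thermal state $\vartheta$ displaced by $vn'$. That state is proportional to $\vartheta^{1/2}e^{vX_a}\vartheta^{1/2}$, so its squared $\vartheta$-norm is
$$\frac{\langle e^{vX_{a'}}e^{vX_a}\rangle}{\langle e^{vX_a}\rangle^2}=e^{2v^2n'}.\tag{B1}$$
In particular, $\|\theta_x\|^2_\theta=\exp\big(2|x|^2/\sqrt{N(N+1)}\big)$.

Now purify $\theta$ by a mode $a$, and let $b$ be Bob's mode after the honest channel. Their state is Gaussian and centered, with
$$\langle a^\dagger a\rangle=N,\qquad\langle b^\dagger b\rangle=\eta N+\nu,\qquad\langle ab\rangle=\chi\triangleq\sqrt{\eta N(N+1)},$$
and $\langle a^2\rangle=\langle b^2\rangle=\langle a^\dagger b\rangle=0$. It is a two-mode squeezed thermal state. That is,
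$$a=\mathsf c\,a_1+\mathsf s\,a_2^\dagger,\qquad b=\mathsf c\,a_2+\mathsf s\,a_1^\dagger,\qquad\mathsf c^2-\mathsf s^2=1,$$
where $a_1,a_2$ are independent thermal modes with $N_1,N_2$ photons. Up to an isometry, Eve holds the modes that purify $a_1$ and $a_2$. Put $n_i\triangleq\sqrt{N_i(N_i+1)}$.

Fix a real $x>0$ in $\mathcal X$ and take $\tau=\theta_x$. This amounts to weighting $a$ by $e^{vX_a}$, with $v=x/\sqrt{N(N+1)}$. For the moment, take the unbounded function $f(y)=e^{2u\operatorname{Re}y}$, whose heterodyne operator is proportional to $e^{uX_b}$. Since $X_a=\mathsf cX_{a_1}+\mathsf sX_{a_2}$ and $X_b=\mathsf sX_{a_1}+\mathsf cX_{a_2}$, formula (B1) gives
$$\kappa_A=e^{2v^2\Gamma_A},\qquad\kappa_B=e^{2u^2\Gamma_B},$$
where
$$\Gamma_A=\mathsf c^2n_1+\mathsf s^2n_2,\qquad\Gamma_B=\mathsf s^2n_1+\mathsf c^2n_2 .$$
The pulse shifts Bob's outcome by $\sqrt\eta\,x$, so $r=e^{2uv\chi}$. If $\chi^2>\Gamma_A\Gamma_B$, then $r^2>\kappa_A\kappa_B$ for some $u>0$.

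Replace $f$ by $\min(f,j)/j$. As $j\to\infty$, the resulting $r$ converges by monotone convergence. By Fact 1, the limit superior of the resulting $\kappa_B$ is at most the value above. Thus (6) holds for large $j$.

It remains to show that $\chi^2>\Gamma_A\Gamma_B$ is condition (1). Computing in both sets of modes,
$$\alpha^2=\langle a^\dagger a\rangle\langle bb^\dagger\rangle-\chi^2=N_1(N_2+1),$$
$$\beta^2=\langle aa^\dagger\rangle\langle b^\dagger b\rangle-\chi^2=(N_1+1)N_2 .$$
With $\Sigma\triangleq N_1+N_2+1$, it follows that $n_1n_2=\alpha\beta$ and
$$\Sigma^2-(n_1+n_2)^2=1+(\alpha-\beta)^2=\frac{\Sigma^2}{1+(\alpha+\beta)^2}.$$
Moreover, $\chi=\mathsf{cs}\,\Sigma$ and $\Gamma_A\Gamma_B=n_1n_2+\mathsf c^2\mathsf s^2(n_1+n_2)^2$. Therefore
$$\chi^2-\Gamma_A\Gamma_B=\frac{\eta N(N+1)}{1+(\alpha+\beta)^2}-\alpha\beta .\qquad∎$$

## Appendix C: Proof of Lemma 2

Let $\mathcal N$ denote the honest channel on the $ks$ modes of a round.

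### 1. The projector

After $W$, the honest state of a block is a pure state $|\psi\rangle=\sum_z|z\rangle_M|\psi_z\rangle_{M'E}$. Apply Uhlmann's theorem for each $z$. By Lemma 1 and the Fuchs–van de Graaf inequality, we obtain purifications $|\varphi_z\rangle_{M'E}$ of $\rho_E$ such that
$$|\varphi\rangle\triangleq2^{-h/2}\sum_z|z\rangle|\varphi_z\rangle\quad\text{satisfies}\quad\langle\varphi|\psi\rangle\ge1-\zeta/2 .$$
Expand $|\varphi_z\rangle=\sum_j\sqrt{\lambda_j}\,|u_{zj}\rangle|e_j\rangle$ in a fixed eigenbasis of $\rho_E$. For each $z$, the vectors $|u_{zj}\rangle$ are orthonormal. Let $\Pi$ project onto the span of the orthonormal vectors $2^{-h/2}\sum_z|z\rangle|u_{zj}\rangle$. Then (4) holds, and $\Pi|\varphi\rangle=|\varphi\rangle$.

For a channel $\Lambda$ from $Q$ to $B$, define
$$\operatorname{fail}(\Lambda)\triangleq\operatorname{tr}\left[W^\dagger(\mathbf 1-\Pi)W\,(\mathrm{id}\otimes\Lambda)(\Psi_0)\right].$$
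We have $\operatorname{fail}(\mathcal N)\le1-|\langle\varphi|\psi\rangle|^2\le\zeta$.

### 2. Finitely many tests suffice

Enumerate the pairs $(x_i,\mathcal B_i)$ in which $x_i$ lies in a countable dense subset of $\mathcal X^{ks}$ and $\mathcal B_i\subset\mathbb C^{ks}$ is a bounded box with rational corners. Let $p_i(\Lambda)$ be the probability that the heterodyne outcome of $\Lambda(\theta_{x_i})$ lies in $\mathcal B_i$. We claim that, for some $d$ and every channel $\Lambda$,
$$\max_{i\le d}|p_i(\Lambda)-p_i(\mathcal N)|\le1/d\quad\Longrightarrow\quad\operatorname{fail}(\Lambda)\le2\zeta .\tag{C1}$$

Otherwise, there is a counterexample $\Lambda_d$ for every $d$. Fix $x$ in the dense subset. The heterodyne operator of a bounded box is compact. Every weak-∗ cluster point of $\Lambda_d(\theta_x)$ therefore has the same Husimi function as $\mathcal N(\theta_x)$, and so equals it. Weak-∗ convergence of states to a state implies convergence in trace norm. Hence $\Lambda_d(\theta_x)\to\mathcal N(\theta_x)$.

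These states $\theta_x$ span a dense subspace of the trace class. To see this, suppose that a bounded operator $H$ satisfies $\operatorname{tr}(H\theta_x)=0$ for all of them. As a function of $x$, this trace is a Gaussian convolution of the bounded function $\langle w|H|w\rangle$. It is real analytic and vanishes on an open set, so it vanishes everywhere. This forces $H=0$.

It follows that $\Lambda_d\to\mathcal N$ on every trace-class operator. Approximating $\Psi_0$ by vectors of finite Schmidt rank gives $\operatorname{fail}(\Lambda_d)\to\operatorname{fail}(\mathcal N)\le\zeta$. This contradiction proves (C1).

### 3. An operator inequality

Fix $\gamma$. Let $\Psi_{A'Q}$ purify a round, where $A'$ records its type and contains $A$. Define the following observables on $A'B$.

- $O_0$ equals $W^\dagger(\mathbf 1-\Pi)W$ on a block and zero on tests.
- For $1\le i\le d$, $O_i$ equals the heterodyne operator of $\mathbb 1\{y\in\mathcal B_i\}-p_i(\mathcal N)$ on test $i$, and zero otherwise.

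For a state $\omega$ on $A'B$, let
$$\mathsf e(\omega)\triangleq\big(\operatorname{tr}\omega O_1,\dots,\operatorname{tr}\omega O_d,\ \omega_{A'}-\Psi_{A'}\big).$$
This vector lies in the direct sum of $\mathbb R^d$ and the Hermitian trace class.

By Uhlmann's theorem, $\omega$ is within $O(\|\mathsf e(\omega)\|^{1/2})$ in trace norm of $(\mathrm{id}\otimes\Lambda)(\Psi)$ for some channel $\Lambda$. By (C1), there is thus $\iota>0$ such that $\|\mathsf e(\omega)\|<\iota$ implies $\operatorname{tr}\omega O_0\le3\zeta$.

The convex set of all points $(\operatorname{tr}\omega O_0,\mathsf e(\omega))$ is therefore disjoint from the open convex set $\{(z,\mathsf e):z>3\zeta,\ \|\mathsf e\|<\iota\}$. The Hahn–Banach theorem gives $\lambda_0\ge0$ and a bounded functional $\mathsf L$, not both zero, with
$$\lambda_0\operatorname{tr}\omega O_0+\mathsf L(\mathsf e(\omega))\le3\zeta\lambda_0-\iota\|\mathsf L\|\qquad\text{for all }\omega .$$
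The honest state has $\mathsf e=0$, which rules out $\lambda_0=0$. Dividing by $\lambda_0$, we obtain real numbers $\lambda_i$ and a bounded Hermitian $H$ with $\operatorname{tr}(H\Psi_{A'})=0$ such that
$$O\triangleq O_0+\sum_{i=1}^d\lambda_iO_i\le(3\zeta+H)_{A'}\otimes\mathbf 1_B .\tag{C2}$$
Set $t_i(y)\triangleq\lambda_i\big(\mathbb 1\{y\in\mathcal B_i\}-p_i(\mathcal N)\big)$. These scores satisfy (i).

### 4. Concentration

Let $Z_j$ be the score of round $j$ if it is a test, and the indicator of the outcome $\mathbf 1-\Pi$ if it is a block. Then $|Z_j|\le z_0$ for some constant $z_0\ge1$, and the mean of $Z_j$ is represented by $O$.

Let $\Xi\ge0$ be the operator on $A'B$ that represents the mean of $e^{uZ_j}$. For $0<u\le1/z_0$, inequality (C2) gives
$$\Xi\le 1+uO+u^2z_0^2\le\big(1+3\zeta u+u^2z_0^2+uH\big)_{A'}\otimes\mathbf 1_B .$$
This inequality between positive operators is preserved by tensor powers. Under every attack, the marginal on $A'^{\,\ell}$ is $\Psi_{A'}^{\otimes\ell}$. Hence
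$$\mathbb E\,e^{u\sum_jZ_j}\le(1+3\zeta u+u^2z_0^2)^\ell .$$
The event in (ii) implies $\sum_jZ_j>4\zeta\ell$. Markov's inequality with $u=\zeta/(2z_0^2)$ bounds its probability by $e^{-\zeta^2\ell/(4z_0^2)}$. ∎
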